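\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{The Limits of Differencing in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear panel model differencing delivers point identification however the fixed effects covary with the errors. This paper asks which nonlinear models share that property. It finds every way of eliminating fixed effects, of any finite dimension, from analytic continuous outcome models in which they do not interact with lagged outcomes. After a change of scale in each period there are only order comparisons, linear contrasts, ratios and products of powers of contrasts, and cross-ratios. All moment equalities and all influence functions of regular estimators are built from these. Moment inequalities cannot take their place. When only order comparisons are available and the exogenous variables have finite support, there is a dense set of processes at which the sharp identified set contains every structural function near the true one, even if the error distribution is known. In a time-homogeneous nonseparable regression model, the number of periods needed to identify the slope under every process is one, two, three, four or infinite. Applications to fractional response, production function and dynamic panel models are given.
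\end{abstract}

\section{Introduction}

This paper is about panel models in which outcomes $Y$ are determined by exogenous variables $Z$, time-varying errors $U$, and individual-specific latent variables $V$ such as fixed effects and unobserved initial conditions. The errors are independent of $Z$. Nothing is assumed about the distribution of $V$ given $(U,Z)$.

Chesher, Rosen and Zhang (2024), CRZ hereafter, show how to project $V$ out of such a model, and they characterize the sharp identified set by moment inequalities. In the linear model their method returns the differenced equation, and with it point identification. In each of their nonlinear examples it returns inequalities. Two questions follow. Which nonlinear models can be differenced? Where differencing is impossible, can the inequalities guarantee point identification once there are enough periods?

\begin{example}\label{ex:1}
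Let
\begin{equation}\label{eq:reg}
Y_t=Z_t\beta+m(U_t,V),\qquad t\in[T]\equiv\{1,\dots,T\},
\end{equation}
with $m$ known and increasing in $U_t$, and write $R_t\equiv Y_t-Z_t\beta$. If $m=V+U_t$ then $R_2-R_1$ is free of $V$. If $m=V_1+V_2U_t$ then so is $(R_3-R_1)/(R_2-R_1)$. If $m=(V_1+V_2U_t)/(1+V_3U_t)$ then so is the cross-ratio
\[
\mathrm{cr}(R_1,R_2,R_3,R_4)\equiv\frac{(R_4-R_1)(R_2-R_3)}{(R_4-R_3)(R_2-R_1)}.
\]
\end{example}

One might expect this list to continue, each further period paying for one further fixed effect. It stops here. Unless an analytic $m$ has one of these forms after changes of scale, no number of periods guarantees identification of $\beta$. This is so even when $V$ is scalar, as in $m=U_t+VU_t^3$ with $V>0$.

That conclusion is a special case of two general results, both of which allow endogenous explanatory variables and equations that differ across periods.

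Theorem \ref{th:class} lists all the functions of the errors that can be recovered from observed variables without knowledge of $V$. It covers static models, and dynamic models in which $V$ does not interact with lagged outcomes. Every moment equality, and the influence function of every regular estimator, is such a function.

Theorem \ref{th:id} shows what happens when no continuously varying function is on the list. With finitely supported $Z$, any process having a density can be altered by an arbitrarily small amount so that the sharp identified set contains \emph{every} structural function near the true one. All the inequalities of CRZ together then fail to identify any parameter, even when the distribution of $U$ is known.

The strategy is to follow the value of $U$ as $V$ changes with the observed variables held fixed. The velocities of these motions generate a Lie algebra of vector fields. Functions that survive differencing are the invariants of that algebra. Where it has no smooth invariants, probability can be moved in every direction in the space of errors without changing the distribution of the data.

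Section \ref{sec:lit} discusses earlier work. Section \ref{sec:diff} classifies differencing transformations and Section \ref{sec:id} studies identified sets. Sections \ref{sec:reg} to \ref{sec:dyn} treat regression, fractional response, production function and dynamic models. Two longer arguments are in appendices.

\section{Related literature}\label{sec:lit}

CRZ build on Chesher and Rosen (2017). Earlier, Khan, Ponomareva and Tamer (2016) and Aristodemou (2021) obtained bounds in censored and discrete outcome models without restricting the covariation of fixed effects and errors. Chesher, Rosen and Zhang (2026) extend the projection approach and apply it to nonlinear models of continuous outcomes. They remark that differencing fails in almost all nonlinear models, but do not determine the exceptions. Botosaru, Loh and Muris (2026) compute, in binary choice designs, how much identifying power is lost when fixed effects may depend on the errors.

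Transformations that remove fixed effects have been found model by model. They include the differences of Arellano and Bond (1991), the generalized and multiplicative differences of Chamberlain (1992) and Wooldridge (1997), and the rank comparisons of Abrevaya (2000). Functional differencing (Bonhomme 2012; Bonhomme, Dano and Graham 2025) is systematic, but it requires a parametric distribution of outcomes given the fixed effects.

The closest precedent for the question asked here is Chamberlain (2010). In a two period binary model with bounded covariates and errors independent of the fixed effect, he shows that only the logit is always identified. Davezies, D'Haultf\oe uille and Mugnier (2023) find further tractable error distributions with more periods. Those papers search over error distributions for one structural equation. This paper searches over structural equations, for any number of periods.

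Several tools are classical. The classification of finite dimensional Lie algebras of vector fields on a line is due to Lie (1880). Its consequence that differences, ratios of differences and cross-ratios are the smooth joint invariants of identical scalar differential equations is the superposition theorem of Lie and Scheffers (1893). That is the identical-periods case of the smooth part of Theorem \ref{th:class}. In statistics, Brillinger (1963) uses Lie theory to recognize invariant models, McCullagh (1996) exploits fractional linear invariance, and Martin and Liu (2015) seek fully observed functions of latent errors by solving a differential equation. The proofs below also use the orbit theorem of Nagano (1966) and Sussmann (1973), the argument of Goursat's lemma, and the maximal rank argument of Krener (1974), whose discrete time theory is in Jakubczyk and Sontag (1990).

What is added here is a classification for periods with different equations and possibly infinite dimensional algebras, including the discontinuous invariants. Also new is the link from that classification to sharp identified sets.

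\section{Differencing}\label{sec:diff}

\noindent\textbf{Notation.} \textit{$\mc R_U$ is the set of values that $U$ may take, and likewise for other variables. Analytic means real analytic. Densities and null sets refer to Lebesgue measure. The image of a signed measure $\mu$ under a map $f$ is $f_*\mu$. Vector fields act on functions as directional derivatives. On an interval their bracket is $[a,b]=ab'-a'b$.}\medskip

The outcome $Y\in\R^T$ satisfies
\begin{equation}\label{eq:model}
Y=g(U,V,X,Z),
\end{equation}
and $(Y,X,Z)$ is observed. The vector $X$, which may be absent, contains endogenous explanatory variables and observed initial conditions. The set $\mc R_U$ is a product of $T$ open intervals. The sets $\mc R_V$ and $\mc R_X$ are open connected subsets of Euclidean spaces.\medskip

\noindent\textbf{Restriction R1:} $g$ is measurable. For each $z$ it is analytic in $(u,v,x)$, and injective in $u$ with nonsingular Jacobian $\partial_ug$.\smallskip

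\noindent\textbf{Restriction R2:} $U$ is independent of $Z$ and its distribution $G_U$ has a density. The distribution of $(V,X)$ given $(U,Z)$ is unrestricted.\smallskip

\noindent\textbf{Restriction R3:} For each $(y,x,z)$, the set of $v$ for which $y\in g(\mc R_U,v,x,z)$ is connected or empty.\smallskip

\noindent\textbf{Restriction R4:} Equation (\ref{eq:model}) can be written as
\[
r_t(Y,X,Z)=m_t(U_t,V,X,Z),\qquad t\in[T],
\]
where for each $z$ the functions are analytic and $\partial_yr$ is nonsingular.\medskip

R1 and R2 are maintained throughout, and R3 and R4 are imposed where stated. A law of $(U,V,X,Z)$ satisfying R2 is \emph{admissible}. R3 holds whenever the range of outcomes does not depend on $v$. R4 holds in every static model, with $r_t=Y_t$. It also allows lagged outcomes to enter $r_t$.

Fix $z$ and drop it from the notation. A Borel function $\varphi$ of the errors is \emph{revealed} if there is a Borel function $\psi$ such that
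\begin{equation}\label{eq:rev}
\psi(g(u,v,x),x)=\varphi(u)\qquad\text{for almost every }(u,v,x).
\end{equation}
Thus $\psi$ is a transformation of the data that eliminates $V$.

For each $(v,x)$ and each component $v_j$ define a vector field on $\mc R_U$ by
\[
A_{v,x,j}(u)\equiv(\partial_ug)^{-1}\partial_{v_j}g\,(u,v,x).
\]
Let $\Lie$ be the linear span of these fields and their iterated brackets. Let $\Lie(u)\subseteq\R^T$ be the space of their values at $u$. The \emph{rank} of the model is $\rho\equiv\max_u\dim\Lie(u)$. By analyticity the maximum is attained on an open set with null complement.

The \emph{orbit} of $u$ is the set of points that can be reached from $u$ by following integral curves of members of $\Lie$. Orbits are connected immersed manifolds that partition $\mc R_U$, and the tangent space at $u$ is $\Lie(u)$ (Nagano 1966; Sussmann 1973).

If $v$ follows a smooth path while $(y,x)$ is held fixed, the solution $u$ of $g(u,v,x)=y$ obeys $\dot u=-\sum_j\dot v_jA_{v,x,j}(u)$. It therefore stays in one orbit. So under R3 the $U^*$ sets of CRZ have the following property:
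\begin{equation}\label{eq:orbit}
\mc U^*(y,x)\equiv\{u:\ g(u,v,x)=y\text{ for some }v\}\quad\text{lies in a single orbit.}
\end{equation}

Under R4 the $t$th component of $A_{v,x,j}$ is $\partial_{v_j}m_t/\partial_{u_t}m_t$. Every $A\in\Lie$ then has the form $(a_1(u_1),\dots,a_T(u_T))$. For a set $P$ of periods let $\Lie_P$ be the algebra obtained by keeping only the components in $P$. Write $\Lie_t$ for $\Lie_{\{t\}}$ and define
\[
n_t\equiv\dim\Lie_t .
\]
When $n_t\geq1$, a value of $u_t$ at which all members of $\Lie_t$ vanish is a \emph{threshold}.

\begin{theorem}\label{th:class}
Let R3 and R4 hold. Each $n_t$ is $0$, $1$, $2$, $3$ or $\infty$. There are an open set $\mc O\subseteq\mc R_U$ with null complement and an analytic map $\Delta$ on $\mc O$, of constant rank $T-\rho$, with the following property. A function $\varphi$ is revealed if and only if, near each point of $\mc O$, it is almost everywhere equal to a function of $\Delta$.

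For suitable changes of scale $\xi_t=\xi_t(u_t)$ the components of $\Delta$ are as follows.
\begin{enumerate}
\item[(i)] Each period with $n_t=0$ contributes $u_t$.
\item[(ii)] The periods with $n_t\in\{1,2\}$ are partitioned into blocks. Some blocks $B$ carry a vector of contrasts $M_B\xi_B$, where $M_B$ is a constant matrix of full row rank. These blocks contribute their directions $M_B\xi_B/\|M_B\xi_B\|$, together with a finite, possibly empty, list of sums $\sum_Bw_B\log\|M_B\xi_B\|$ with constant weights.
\item[(iii)] The periods with $n_t=3$ are partitioned into classes. Any four periods in one class contribute the cross-ratio of their values of $\xi_t$.
\end{enumerate}
Periods with $n_t=\infty$ do not enter $\Delta$. The complement of $\mc O$ consists of the thresholds, the sets $\{M_B\xi_B=0\}$, and ties $\{u_t=\tau(u_s)\}$, with $\tau$ strictly monotone, between periods having $n_s=n_t\geq3$.
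\end{theorem}

Functions that are constant on each connected component of $\mc O$ are included. They record on which side of the thresholds, ties and zero contrasts the errors lie, and will be called \emph{order comparisons}.

The proof uses two lemmas. The first concerns one period and is a global form of Lie's theorem. That theorem states that a finite dimensional Lie algebra of analytic vector fields on an interval, near a point at which they do not all vanish, is spanned in some analytic coordinate $w$ by the first one, two or three of $\partial_w$, $w\partial_w$, $w^2\partial_w$. See Olver (1995, Chapter 2).

\begin{lemma}\label{lem:one}
Let $n_t\geq1$. Thresholds are isolated, and one of the following holds.
\begin{enumerate}
\item[(a)] $n_t=\infty$. At every point that is not a threshold, every Taylor polynomial of every order is attained by a member of $\Lie_t$.
\item[(b)] $n_t$ is $1$, $2$ or $3$. Off the thresholds there is an analytic local diffeomorphism $\xi_t$, with values respectively in $(0,\infty)$, $\R$ or the projective line, in terms of which $\Lie_t$ has basis $\{\xi\partial_\xi\}$, $\{\partial_\xi,\xi\partial_\xi\}$ or $\{\partial_\xi,\xi\partial_\xi,\xi^2\partial_\xi\}$. If $n_t=3$ there are no thresholds, and any basis with the same bracket relations can be brought to this form.
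\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero analytic field has isolated zeros of finite order. Fix a point that is not a threshold. If $n_t=\infty$, the orders of vanishing there are unbounded. Bracketing with a field that does not vanish lowers a positive order by exactly one. So every order occurs, which gives (a). Otherwise $n_t\leq3$ by Lie's theorem.

If $n_t=1$ with basis $e$, take $\xi_t=\exp\int du/e$ on each interval between thresholds.

If $n_t=2$, choose a basis with $[e,f]=e$. Comparing orders of vanishing shows that $e$ vanishes only at thresholds. Then $\xi_t=f/e$ satisfies $e\xi_t'=1$ and $f\xi_t'=\xi_t$.

If $n_t=3$ then $\Lie_t\cong\mathfrak{sl}_2(\R)$. At a threshold each successive derived algebra would vanish to higher order, making $\Lie_t$ solvable. So there is no threshold. Let $(e,h,f)$ be a basis with the stated bracket relations. Every automorphism of $\mathfrak{sl}_2(\R)$ is induced by a fractional linear map. Hence near any point Lie's coordinate can be composed with such a map to give $(e,h,f)=(\partial_\xi,\xi\partial_\xi,\xi^2\partial_\xi)$. These local coordinates all equal $h/e$, so they fit together.
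\end{proof}

The second lemma shows which periods can be linked. Let $S$ be the set of periods with $n_t\in\{1,2\}$. Two periods with $n_s=n_t=3$ are in the same \emph{class} if, for $A\in\Lie$, $a_s\equiv0$ exactly when $a_t\equiv0$. Two periods with $n_s=n_t=\infty$ are \emph{tied} at $u$ if neither $u_s$ nor $u_t$ is a threshold and $\dim\Lie_{\{s,t\}}(u)=1$.

\begin{lemma}\label{lem:split}
If no coordinate of $u$ is a threshold and no two periods are tied at $u$, then
\[
\Lie(u)=\Lie_S(u)\ \oplus\bigoplus_{\text{classes }C}\Lie_C(u)\ \oplus\ \R^{\{t:\,n_t=\infty\}} .
\]
\end{lemma}

The proof is in Appendix \ref{app:split}.\medskip

\begin{proof}[Proof of Theorem \ref{th:class}]
\emph{Ties.} Let $n_s=n_t=\infty$. Fix $u_s$ that is not a threshold and $A\in\Lie$ with $a_s(u_s)\neq0$. If the periods are tied at $(u_s,u_t)$, then $a_s(u_s)b_t(u_t)=b_s(u_s)a_t(u_t)$ for every $(b_1,\dots,b_T)\in\Lie$. Such values of $u_t$ are isolated, since otherwise analyticity would make every $b_t$ a multiple of $a_t$. So the tied set is null.

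Off the thresholds the tied set is closed. It is invariant under the flows of $\Lie$, because $\dim\Lie_{\{s,t\}}(u)$ is constant on orbits of $\Lie_{\{s,t\}}$. At a tie $a_t(u_t)\neq0$, since $u_t$ is not a threshold. Near that point the tied set is therefore a single integral curve of $(a_s,a_t)$, which is the graph of a strictly monotone function.

\emph{Classes.} For a class $C$, the algebra $\Lie_C$ projects isomorphically onto $\Lie_t$ for each $t\in C$. Apply Lemma \ref{lem:one} to the components of one standard basis of $\Lie_C$. Then $\Lie_C$ consists of the fields $\sum_{t\in C}P(\xi_t)\partial_{\xi_t}$ with $P$ a polynomial of degree at most two. The ties $\{\xi_s=\xi_t\}$ are closed, null and invariant. Off them $\Lie_C(u)$ has dimension $\min(3,|C|)$. It annihilates the cross-ratios of the first three periods with each other period. These have independent differentials, so $\Lie_C(u)$ is their common kernel.

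\emph{Blocks.} By Lemma \ref{lem:one} each $A\in\Lie_S$ has the form
\[
\sum_{t\in S}\bigl(\alpha_t(A)+\lambda_t(A)\xi_t\bigr)\partial_{\xi_t},
\]
where $\alpha_t$ and $\lambda_t$ are linear functionals and $\lambda_t\neq0$. Periods with the same functional $\lambda_t$ form a block. Choose $H\in\Lie_S$ such that the numbers $\lambda_B(H)$ are nonzero and distinct across blocks. Add constants to the $\xi_t$ to make every $\alpha_t(H)$ zero.

Bracketing with $H$ annihilates $\xi_t\partial_{\xi_t}$ and multiplies $\partial_{\xi_t}$ by $-\lambda_t(H)$. This diagonal operator preserves $\Lie_S$, so $\Lie_S$ is the sum of its intersections with the eigenspaces. Thus $\Lie_S$ is the direct sum of two kinds of fields: the dilations $\sum_B\ell_B\sum_{t\in B}\xi_t\partial_{\xi_t}$, with $\ell$ in some subspace $\mc L$, and for each block the translations by vectors in some subspace $\mc N_B\subseteq\R^B$.

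For each block with $\mc N_B\neq\R^B$ choose $M_B$ of full row rank with kernel $\mc N_B$. The set $\{M_B\xi_B=0\}$ is null. It is invariant because $A(M_B\xi_B)=\lambda_B(A)M_B\xi_B$. Off these sets a vector $\delta$, expressed in the coordinates $\xi$, lies in $\Lie_S(u)$ exactly when there is $\ell\in\mc L$ with $M_B\delta_B=\ell_BM_B\xi_B$ for all these blocks. Equivalently, $\delta$ annihilates the directions and the sums in (ii). Here $w$ runs through a basis of the vectors that are supported on these blocks and orthogonal to $\mc L$.

Let $\mc O$ be what remains of $\mc R_U$ when thresholds, ties and zero contrasts are removed. It is open, has null complement, and is a union of orbits. By Lemma \ref{lem:split},
\begin{equation}\label{eq:ker}
\Lie(u)=\ker d\Delta(u)\qquad\text{for all }u\in\mc O .
\end{equation}
The descriptions above show that this space has constant dimension, which must be $\rho$.

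\emph{Revealed functions.} Composing with $\arctan$, one may assume that $\varphi$ is bounded. By (\ref{eq:ker}) and the constant rank theorem, $\varphi$ is locally a function of $\Delta$ if and only if $A\varphi=0$ on $\mc O$, in the sense of distributions, for all $A\in\Lie$.

By R1, $(y,v,x)$ can replace $(u,v,x)$ as coordinates. Differentiation with respect to $v_j$ at fixed $(y,x)$ is then the operator $\partial_{v_j}-A_{v,x,j}$. If (\ref{eq:rev}) holds, this operator annihilates $\varphi(u)$. So $A_{v,x,j}\varphi=0$ for almost every $(v,x)$, and by continuity for every $(v,x)$. The same follows for brackets.

Conversely, suppose that $A\varphi=0$ on $\mc O$ for all $A\in\Lie$. In the coordinates $(y,v,x)$ the function $\varphi(u)$ has zero derivative in $v$ on the open set where $u\in\mc O$. By (\ref{eq:orbit}) and R3, the sections of that set at fixed $(y,x)$ are connected or empty. So $\varphi(u)$ is almost everywhere a function of $(y,x)$.
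\end{proof}

Revealed functions are the only source of moment equalities and of regular estimators. The next result needs neither R3 nor R4, and it allows any distribution of $Z$.

\begin{corollary}\label{cor:reg}
Let $(U,V,X)$ have an everywhere positive density given $Z$. Let $\psi(Y,X,Z)$ be either
\begin{enumerate}
\item[(a)] a bounded function whose expectation does not depend on the distribution of $(V,X)$ given $(U,Z)$, or
\item[(b)] the influence function of a regular asymptotically linear estimator of a feature of $(g,G_U)$.
\end{enumerate}
Then $\psi(Y,X,Z)=\varphi(U,Z)$ almost surely, where $\varphi(\cdot,z)$ is revealed for almost every $z$. If for almost every $z$ only constants are revealed, then no feature with nonzero derivative along a regular parametric submodel has such an estimator.
\end{corollary}

\begin{proof}
Let $k(U,V,X,Z)$ be bounded and put $s=k-\E[k|U,Z]$. For small $\epsilon$, multiplying the true law by $1+\epsilon s$ gives an admissible law with the same distribution of $(U,Z)$. In case (a) it follows that $\E[\psi s]=0$. The same holds in case (b), because the covariance of an influence function with a score equals the derivative of the parameter (Newey 1990, Theorem 2.2). So $\E[(\psi-\E[\psi|U,Z])k]=0$ for all $k$, which proves the first claim.

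Taking $s$ to be a bounded mean zero function of $Z$ shows in case (b) that $\E[\psi|Z]=0$. If only constants are revealed this forces $\psi=0$, and the feature has zero derivative along every regular submodel.
\end{proof}

\subsection*{Remarks}

\begin{enumerate}
\item In the linear model $n_t=1$, $\xi_t=\exp u_t$, there is one block, and $M_B$ is the identity. The direction of $\xi$ is equivalent to the differences $u_t-u_s$. With individual location and scale, $n_t=2$, $\xi_t=u_t$, and $M_B$ is the differencing matrix. With random coefficients, (ii) gives the linear contrasts orthogonal to their regressors.

\item A period is excluded from $\Delta$ as soon as four linearly independent members of $\Lie_t$ are found. In the quantile specification $Y_t=Z_t\beta(U_t)+V\gamma(U_t)$ of Arellano and Bonhomme (2016), the fields are $\gamma/(z_t\beta'+v\gamma')$. These are linearly independent for distinct $v$ unless $z_t\beta'$ and $\gamma'$ are linearly dependent. So $n_t=\infty$ unless $V$ is a pure location or scale effect.

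\item The proof that a revealed function satisfies $A\varphi=0$ used only R1. In any model with $\Lie(u)=\R^T$ for all $u$, only constants are revealed.

\item The proof of Corollary \ref{cor:reg} uses no smoothness. In the binary and ordered models of CRZ, and in their censored model with a fixed censoring point, a low enough fixed effect delivers the lowest outcome path whatever the value of $U$. So only constants are revealed there.

\item The classification also bears on conventional models. Let $X$ be absent, and let the $U_t$ be independent of each other and of $(V,Z)$, with unrestricted marginal densities. Suppose that $\psi$ is bounded and that, whatever those densities are, $\E[\psi(Y)|Z=z]$ is free of the distribution of $V$. Then $\psi(g(u,v))-\psi(g(u,v'))$ integrates to zero against every product density, and (\ref{eq:rev}) follows. Theorem \ref{th:class} therefore lists all distribution-free differencing transformations in that setting too.
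\end{enumerate}

\section{Identified sets}\label{sec:id}

A lack of moment equalities does not by itself imply a failure of identification, since a continuum of inequalities can single out a point. This section shows that the inequalities cannot be relied on to do so.

Let $Z$ have finite support, and write $\rho(z)$ for the rank at $z$. Let $\mc G$ be the set of structural functions that, for each $z$, are continuously differentiable and injective in $u$ with nonsingular Jacobian. Convergence in $\mc G$ is uniform convergence of functions and first derivatives on compact sets.

The identified set at $(g,\Pi)$ consists of the pairs $(\tilde g,\tilde G_U)$ such that $\tilde g$, with some admissible law having $U\sim\tilde G_U$, delivers the same distribution of $(Y,X,Z)$ as $g$ does with law $\Pi$. This is the sharp set studied by CRZ. Call an admissible law $\Pi$, with error distribution $G_U$, \emph{locally uninformative} if the identified set contains $(\tilde g,G_U)$ for every $\tilde g$ in some neighborhood of $g$ in $\mc G$.

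\begin{theorem}\label{th:id}
Let $Z$ have finite support.
\begin{enumerate}
\item[(a)] Suppose that $\rho(z)=T$ for every $z$. Among admissible laws under which $(U,V,X)$ has a density given $Z$, the locally uninformative laws are dense in total variation.
\item[(b)] Suppose that R3 and R4 hold and that $\rho(z)<T$ for some $z$. Then no admissible law is locally uninformative.
\end{enumerate}
\end{theorem}

Three lemmas are needed for part (a). Let $\mc D$ be the set on which $\Lie(u)=\R^T$ for every $z$. It is open with null complement. For a given $z$ write $\omega=(u,v,x)$ and
\[
p(\omega)\equiv u,\qquad q(\omega)\equiv(g(\omega),x).
\]
Both maps are open. Define $\tilde q$ from $\tilde g$ in the same way.

A \emph{move} from $u$ to $u'$ is a pair $\omega=(u,v,x)$, $\omega'=(u',v',x)$ with $q(\omega)=q(\omega')$. Its \emph{control} is $(v,v',x)$. For a fixed control, $u\mapsto u'$ is a diffeomorphism between open sets. A \emph{path} in a set $\mc E$ is a finite sequence of moves, each starting where the last ended, with all the points $\omega,\omega'$ in $\mc E$. A path is \emph{regular} if the derivative of its end point with respect to its controls has rank $T$.

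\begin{lemma}\label{lem:path}
Let $\mc E$ be open with $p(\mc E)\subseteq\mc D$. Being joined by a path in $\mc E$ is an equivalence relation on $p(\mc E)$. Its equivalence classes are open, and any two equivalent points are joined by a regular path in $\mc E$.
\end{lemma}

\begin{proof}
Moves can be reversed, and the control $(v,v,x)$ leaves $u$ unchanged. So the relation is an equivalence.

Fix $u_0\in p(\mc E)$ and an open product $\mc B\times\mc V\subseteq\mc E$, where $u_0\in\mc B$ and $\mc V$ is a set of values of $(v,x)$. Among paths from $u_0$ in this product, choose one at which the derivative of the end point has the greatest rank, $r$. The rank is constant for nearby controls, so the nearby end points form an $r$ dimensional manifold $\mc M$.

Append to any of these nearby paths a move with control $(v,v,x)$, where $(v,x)\in\mc V$. The derivative of the end point with respect to the new $v'_j$ is $-A_{v,x,j}$, and the earlier derivatives are unchanged. Since $r$ is maximal, these fields are tangent to $\mc M$. So are their iterated brackets.

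The value of an iterated bracket at a point is analytic in the parameters $(v,x)$ of its factors. Tangency therefore extends from parameters in $\mc V$ to all parameters. Hence $\Lie(u)$ is tangent to $\mc M$, and $r=T$.

Following this path by its reverse gives a regular path from $u_0$ to $u_0$. By the implicit function theorem $u_0$ is equivalent to all nearby points. Any path from $u_0$ becomes regular when this loop is placed before it.
\end{proof}

The next lemma supplies a support for $U$ from whose boundary one can always move inside. One set must serve for all $z$, because $U$ is independent of $Z$.

\begin{lemma}\label{lem:trap}
Every compact subset of $\mc D$ lies in an open set $\mc A$, with compact closure $\overline{\mc A}\subseteq\mc D$, such that for each $z$ every point of $\overline{\mc A}$ has a move into $\mc A$.
\end{lemma}

\begin{proof}
First fix $z$, an open $\mc W\subseteq\mc D$, and an open $\mc A$ with compact closure in $\mc W$. Let $\mc W_0=\mc A$, and let $\mc W_{k+1}$ be the set of points of $\mc W$ having a move into $\mc W_k$. These sets are open and increasing. By Lemma \ref{lem:path} applied to $p^{-1}(\mc W)$, every point of $\overline{\mc A}$ is joined to a point of $\mc A$. By compactness $\overline{\mc A}\subseteq\mc W_K$ for some $K$.

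Put $\mc A_K=\mc A$. Suppose that $k\geq1$ and $\mc A_k$ has compact closure in $\mc W_k$. A finite covering gives an open $\mc A_{k-1}$, with compact closure in $\mc W_{k-1}$, into which every point of $\overline{\mc A}_k$ has a move. Let $\mc A'=\bigcup_k\mc A_k$. It contains $\mc A$ and has compact closure in $\mc W$. Since $\overline{\mc A}_0\subseteq\mc A$, every point of that closure has a move into $\mc A'$.

Now start with $\mc W=\mc D$ and an open set $\mc A$ that contains the given compact set and has compact closure in $\mc D$. Treat the values of $z$ in turn. After each, replace $\mc A$ by $\mc A'$, and replace $\mc W$ by the open set of its points that have a move into $\mc A'$ at that $z$. Later steps enlarge $\mc A$ only within the new $\mc W$, so they preserve what has been achieved.
\end{proof}

\begin{lemma}\label{lem:stable}
Fix $z$. Let $\pi$ be a continuous, compactly supported probability density for $\omega$. Put $\mc E=\{\pi>0\}$ and suppose that $p(\mc E)\subseteq\mc D$. Suppose also that
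\begin{equation}\label{eq:corner}
\text{every }\omega\in\overline{\mc E}\text{ has }p(\omega)\in p(\mc E)\text{ or }q(\omega)\in q(\mc E).
\end{equation}
Then for every $\tilde g$ near $g$ there is a probability density $\tilde\pi$ with $p_*\tilde\pi=p_*\pi$ and $\tilde q_*\tilde\pi=q_*\pi$. Moreover $\tilde\pi\to\pi$ in total variation as $\tilde g\to g$.
\end{lemma}

The proof is in Appendix \ref{app:stable}. Condition (\ref{eq:corner}) allows the discrepancy caused by changing $g$ to be kept away from the boundaries of the two supports. The discrepancy is then removed by transporting probability along regular paths.\medskip

\begin{proof}[Proof of Theorem \ref{th:id}]
(a) Start from any admissible law with conditional densities. Approximate each density in $L^1$ by a continuous $c_z\geq0$ with compact support in $p^{-1}(\mc D)$. Let $\bar c_z$ be its marginal for $u$. Add to $c_z$ the product of $\max_{z'}\bar c_{z'}-\bar c_z$ and a fixed continuous, compactly supported density for $(v,x)$, and normalize. The added mass is small, because all the $\bar c_z$ are close to the density of $G_U$. This gives continuous densities $\pi_z$, arbitrarily close to the original ones, with compact supports in $p^{-1}(\mc D)$ and a common marginal for $u$.

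Take $\mc A$ from Lemma \ref{lem:trap} containing the support of that marginal. Fix $z$ and consider the open set $q(p^{-1}(\mc A))$. By Lemma \ref{lem:trap}, each $u\in\overline{\mc A}$ is mapped into it for some $(v,x)$. So there are finitely many open products $\mc B_i\times\mc V_i$, with the $\mc B_i$ covering $\overline{\mc A}$, whose closures are compact and are mapped into it by $q$. Put
\[
\mc E^1=\bigcup_i(\mc B_i\cap\mc A)\times\mc V_i .
\]
Since $q$ is open, there is an open $\mc E^2$, with compact closure in $p^{-1}(\mc A)$, that contains the support of $\pi_z$ and satisfies $q(\mc E^2)\supseteq q(\overline{\mc E^1})$. Then $\mc E_z\equiv\mc E^1\cup\mc E^2$ satisfies (\ref{eq:corner}), and $p(\mc E_z)=\mc A$.

Let $f_z\geq0$ be continuous and positive exactly on $\mc E_z$. Its marginal $\bar f_z$ is continuous and positive exactly on $\mc A$. Let $\kappa_z$ be the density proportional to $f_z\prod_{z'\neq z}\bar f_{z'}$. The marginal of $\kappa_z$ for $u$ does not depend on $z$. For $0<\epsilon<1$ the densities $(1-\epsilon)\pi_z+\epsilon\kappa_z$, with the original distribution of $Z$, therefore define an admissible law. Each is positive exactly on $\mc E_z$. By Lemma \ref{lem:stable} the law is locally uninformative, and $\epsilon$ can be arbitrarily small.

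(b) Take any admissible law, and condition on a $z$ with $\rho(z)<T$. On each connected component of $\mc O$ let $\varphi$ be the arctangent of a nonconstant component of $\Delta$. Then $\varphi$ is bounded, analytic and constant on orbits, and $d\varphi\neq0$ almost everywhere. By (\ref{eq:orbit}) there is an analytic $\psi$ on the open set $q(p^{-1}(\mc O))$ with $\psi(q(\omega))=\varphi(u)$ whenever $u\in\mc O$. Hence $\E[\psi(Y,X)|z]=\int\varphi\,dG_U$, and $\nabla_y\psi(Y,X)\neq0$ almost surely.

Choose a smooth $\chi\geq0$, compactly supported where $\nabla_y\psi\neq0$, such that $\chi(Y,X)>0$ with positive probability. Let $g_\epsilon$ be $g$ followed by the flow of $\chi\nabla_y\psi$ for time $\epsilon>0$. Then $g_\epsilon\to g$ in $\mc G$ as $\epsilon\to0$. Under $g_\epsilon$ and any admissible law, $\psi(Y,X)\geq\varphi(U)$ almost surely, with strict inequality when $\chi(Y,X)>0$. If $(g_\epsilon,G_U)$ were in the identified set this would give $\E[\psi(Y,X)|z]>\int\varphi\,dG_U$, a contradiction.
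\end{proof}

\subsection*{Remarks}

\begin{enumerate}
\item Under R3 and R4, $\rho=T$ exactly when order comparisons are the only revealed functions. So locally uninformative laws exist if and only if, for every $z$, nothing else is revealed. This holds for all $T$ if every $n_t$ is infinite.

\item Let $\theta\mapsto g_\theta\in\mc G$ be any continuous parameterization. At a locally uninformative law the identified set for $\theta$ contains a neighborhood of the true value. By the last claim of Lemma \ref{lem:stable}, under the conditions of part (a) no component of $\theta$ that is free to vary can be estimated consistently uniformly over any neighborhood of $(\theta,\Pi)$, for any $\Pi$ with conditional densities.

\item The observationally equivalent structures share one distribution of $(U,Z)$. They remain equivalent under any weaker exogeneity restriction, and if outcomes are observed only after censoring or grouping.

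\item Part (a) does not say that identification fails at every law. Order comparisons or tail behavior can identify a parameter under further conditions. As in Chamberlain (2010), the conclusion is that the model does not guarantee identification.
\end{enumerate}

\section{Nonseparable regression panel models}\label{sec:reg}

Return to (\ref{eq:reg}), with each $U_t$ in the same open interval $\mc I$ and $\partial_um>0$. All periods share the algebra generated by the fields $\partial_{v_j}m/\partial_um$. Let $n$ be its dimension.

Suppose that $Z$ has finite support containing the zero path. Suppose also that for each $j$ the support contains the path $z^j$ which is zero before period $T$ and equals the $j$th unit vector in period $T$. This is the design of a difference-in-differences study. There is a random sample of $N$ individuals.

\begin{theorem}\label{th:four}
Let R3 hold in this model. Then $n\in\{0,1,2,3,\infty\}$.
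\begin{enumerate}
\item[(a)] $n\leq1$, $n\leq2$ or $n\leq3$ if and only if there are analytic coordinates $\eta$ and $\xi$ such that, on some open set, $\eta(m(u,v))$ has respectively the form
\[
a(v)+\xi(u),\qquad a(v)+b(v)\xi(u),\qquad\frac{a(v)+b(v)\xi(u)}{c(v)+d(v)\xi(u)},
\]
with analytic coefficients.
\item[(b)] If $T>n$, then $\beta$ is point identified at every admissible law, with $G_U$ unknown. There is an estimator that is $\sqrt N$-consistent uniformly over a total variation neighborhood of each admissible law.
\item[(c)] If $T\leq n$, the identified set contains a neighborhood of $\beta$ at a dense subset of the admissible laws with conditional densities, even if $G_U$ is known.
\end{enumerate}
In particular, if four periods do not guarantee identification then no number of periods does.
\end{theorem}

\begin{proof}
The possible values of $n$ are given by Theorem \ref{th:class}. If $n=0$ then $m$ is free of $v$, and (a) and (b) are elementary. So assume $n\geq1$.

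(a) Let $n\leq3$. Near a point that is not a threshold choose $\xi$ so that the fields are polynomials in $\xi$ of degree less than $n$. Let $u(r,v)$ solve $m(u,v)=r$. Along a short segment from $v_0$ to $v$, the function $\xi(u(r,v))$ solves a differential equation whose right side is such a polynomial, with coefficients free of $r$. The solution map of a constant, linear or Riccati equation is a translation, an affine map or a fractional linear map. Take $\eta(r)=\xi(u(r,v_0))$.

Conversely, the three forms make the fields polynomials in $\xi$ of degree at most $0$, $1$ or $2$. This holds for $v$ in an open set, and so by analyticity for all $v$. Those polynomials form Lie algebras of dimension $1$, $2$ and $3$.

(c) Any $T$ linearly independent functions have a nonsingular evaluation matrix at some $T$ points. So $\rho=T$, and Theorem \ref{th:id} applies.

(b) Discard periods so that $T=n+1$. R3 is inherited, because a shorter residual vector can be lengthened by repeating an entry. Take $\xi$ from Lemma \ref{lem:one} and write $\xi_t=\xi(u_t)$. Let $\mc O'$ be the set where no $u_t$ is a threshold and $\xi_1,\dots,\xi_n$ are distinct. It is open, has null complement, and is a union of orbits.

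For $n=1$ put $\delta=\xi_2/\xi_1$, and for $n=2$ put $\delta=(\xi_3-\xi_1)/(\xi_2-\xi_1)$. Let $\sigma$ be the sign of $\partial\delta/\partial u_T$, which is locally constant. Let the integer $k(u_T)$ number the intervals between thresholds consecutively from left to right. Put $\varphi=4k(u_T)+\arctan(\sigma\delta)$.

For $n=3$ there are no thresholds. Take the continuous branch of $\arctan\mathrm{cr}(\xi_1,\dots,\xi_4)$ that vanishes at $u_4=u_1$. Let $\varphi$ be this branch multiplied by the sign of its derivative in $u_4$.

In every case $\varphi$ is analytic on $\mc O'$ and constant on orbits. It is strictly increasing in $u_T$, with positive derivative.

Let $\mc P$ be the open set of vectors $r=(m(u_t,v))_{t\in[T]}$ with $u\in\mc O'$. By (\ref{eq:orbit}), all $(u,v)$ delivering a given $r\in\mc P$ have $u\in\mc O'$ and the same value of $\varphi(u)$. Call that value $\psi(r)$. Then $\psi$ is analytic and $\partial\psi/\partial r_T>0$.

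The function $\psi$ is also increasing over each whole section of $\mc P$ at fixed $r_1,\dots,r_n$. To see this, take two values of $r_T$ in the section, weakly on the same side of $r_1$. A $v$ that delivers the farther one also delivers the nearer one, because $m(\mc I,v)$ is an interval containing $r_1$. So $\psi$ orders them correctly. Values on opposite sides are compared through $r_T=r_1$, which lies in the section.

Define
\[
\Psi(r)=\sup\{\arctan\psi(r_1,\dots,r_n,w):\ w\leq r_T,\ (r_1,\dots,r_n,w)\in\mc P\},
\]
with value $-2$ if the set is empty. This bounded Borel function is nondecreasing in $r_T$ and equals $\arctan\psi$ on $\mc P$. Under any admissible law, $R=Y-Z\beta$ lies in $\mc P$ and $\Psi(R)=\arctan\varphi(U)$ almost surely. Hence
\[
H(b)\equiv\E[\Psi(Y_1,\dots,Y_n,Y_T-b)\,|\,Z=z^j]-\E[\Psi(Y)\,|\,Z=0]
\]
is nonincreasing and vanishes at $\beta_j$.

Choose a compact subset of $\mc P$ that contains $R$ with probability above one half given $Z=z^j$. Near that set $\partial\Psi/\partial r_T$ is bounded away from zero. So $|H(b)|\geq c|b-\beta_j|$ near $\beta_j$ for some $c>0$, and the same bound holds at all admissible laws close in total variation. Thus $\beta_j$ is the only zero of $H$, which depends only on the distribution of the data.

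The sample analogue $\hat H$ is nonincreasing, with pointwise error of order $N^{-1/2}$. By Chebyshev's inequality,
\[
\hat H(\beta_j-K/\sqrt N)>0>\hat H(\beta_j+K/\sqrt N)
\]
with probability arbitrarily near one when $K$ and then $N$ are large, uniformly over those laws. The estimator $\sup\{b:\hat H(b)>0\}$ therefore has the stated rate.
\end{proof}

For every $m$, the ranks of the $R_t$ equal the ranks of the $U_t$. Rank estimators of the kind in Abrevaya (2000) can use this when there is enough probability near ties. Part (c) shows that when $n=\infty$ no method can do without some such further condition.

\section{Fractional response panel models}\label{sec:frac}

Suppose that a score or a reported probability has an individual floor, range and location:
\[
Y_t=V_1+V_2F(Z_t\beta+V_3+U_t),\qquad V_2>0 .
\]
Here $F$ is a known analytic distribution function on $\R$ with positive density. R3 holds because the set $\{v:v_1<\min_ty_t,\ v_1+v_2>\max_ty_t\}$ is convex.

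In the coordinate $\xi=F(z_t\beta+u_t)$, the fields at $v_3=0$ are multiples of $\partial_\xi$, $\xi\partial_\xi$ and $f(\xi)\partial_\xi$, where $f=F'\circ F^{-1}$.

Suppose that $n_t\leq3$ and $f''\not\equiv0$. Then $f'$ and $\xi f'-f$, being brackets, are linear combinations of $1$, $\xi$ and $f$. Differentiating twice gives $f'''=cf''$ and $\xi f'''+f''=c'f''$ for constants $c$ and $c'$. These force $c=0$. So whenever $n_t\leq3$, $f$ is a polynomial of degree at most two. Since $F$ maps $\R$ onto $(0,1)$, the integral $\int d\xi/f$ diverges at both ends, and $f(0)=f(1)=0$. Thus $F'$ is proportional to $F(1-F)$, and $F$ is logistic.

For the standard logistic, $Y_t$ is a fractional linear function of $\exp(Z_t\beta+U_t)$, and
\[
\mathrm{cr}(Y_1,\dots,Y_4)=\mathrm{cr}\bigl(e^{Z_1\beta+U_1},\dots,e^{Z_4\beta+U_4}\bigr).
\]
Take $T=4$ and the design of Section \ref{sec:reg}. The function $\varphi$ constructed there, evaluated at the indices $Z_t\beta+U_t$, is a known function of $Y$. Given $Z=z^j$ the expectation of its arctangent is strictly increasing in $\beta_j$. So if $G_U$ is known, $\beta$ is point identified however $V$ depends on $(U,Z)$.

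For every non-logistic $F$, including the normal, $n_t=\infty$. Theorem \ref{th:id} then shows that this conclusion fails for every $T$. CRZ point out that the special status of the binary logit is lost when fixed effects may depend on the errors. With fractional outcomes it is retained.

\section{Production function panel models}\label{sec:ces}

Chesher, Rosen and Zhang (2026), following Bonhomme (2012), study a CES technology with a firm-specific substitution parameter $V_1<1$:
\[
Y_t=\frac{\beta}{V_1}\log\bigl(\gamma L_t^{V_1}+(1-\gamma)K_t^{V_1}\bigr)+V_2+U_t ,
\]
where $Z_t=(L_t,K_t)$, $\beta>0$ and $0<\gamma<1$. Bonhomme observes that there appears to be no simple way to difference out the effects. The possibilities can now be listed exactly. Suppose that $\gamma\neq1/2$.

Put $k_t=\log(L_t/K_t)$ and $c(w)=\log(1-\gamma+\gamma e^w)$. The fields are constant in $u$. They are $(1,\dots,1)$ and the derivatives with respect to $v_1$ of $(\beta c(v_1k_t)/v_1)_{t\in[T]}$. Expanding in $v_1$ shows that $\Lie$ is spanned by $(1,\dots,1)$ and the vectors $(k_t^j)_{t\in[T]}$ for those $j\geq2$ with $c^{(j)}(0)\neq0$.

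Infinitely many even $j$ qualify, because $c(w)+c(-w)$ grows like $|w|$ and so is not a polynomial. Infinitely many odd $j$ qualify, because $c(w)-c(-w)-w$ is bounded and not constant.

Let a vector of weights be orthogonal to $\Lie$, and add up the weights on periods sharing a value of $k_t$. Suppose that $k>0$ is the largest number such that the total at $k$ or at $-k$ is nonzero. Divide the orthogonality conditions by $k^j$ and let $j$ grow through even and then odd values. The sum and the difference of the two totals both vanish, a contradiction. So the total at every nonzero value is zero. Orthogonality to $(1,\dots,1)$ then gives the same at zero.

The revealed functions are therefore exactly the functions of differences $U_t-U_s$ between periods with \emph{equal} input ratios. If the ratios are almost surely distinct across periods, Corollary \ref{cor:reg} rules out regular asymptotically linear estimation of $(\beta,\gamma)$ for every $T$. If in addition $Z$ has finite support, Theorem \ref{th:id}(a) applies.

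\section{Dynamic panel models}\label{sec:dyn}

With a common autoregressive coefficient, the linear dynamic model satisfies R4 and Theorem \ref{th:class} returns the usual differences. Now let persistence be individual-specific:
\[
Y_t=V_1+V_2Y_{t-1}+Z_t\beta+U_t .
\]
The initial condition $Y_0$ is a component of $V$ if it is unobserved and of $X$ if it is observed. R4 fails, but Corollary \ref{cor:reg} and Theorem \ref{th:id}(a) do not need it.

The field associated with $v_2$ is $(y_0,\dots,y_{T-1})$, regarded as a function of $u$. Its values at two initial conditions differ by a nonzero multiple of $(1,v_2,\dots,v_2^{T-1})$. As $v_2$ varies over any open interval these vectors span $\R^T$. So $\Lie(u)=\R^T$ everywhere and only constants are revealed. However narrow the range of persistence and however long the panel, there is no informative moment equality for $\beta$. With finitely supported $Z$, identification of $\beta$ fails at a dense set of laws.

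\section{Concluding remarks}

When fixed effects may depend arbitrarily on the errors, a guarantee of point identification in the models studied here requires that they can be differenced out. The transformations that do this form a short list. Elsewhere, with finitely supported exogenous variables, the bounds of CRZ cannot be relied on to collapse to a point, whatever the number of periods. Point identification in such models must rest on further restrictions, such as independence of fixed effects and errors or conditions on supports.

Some questions remain. Theorem \ref{th:class} assumes one error per period and no interaction between fixed effects and lagged outcomes. Without those conditions the rank criterion still applies, but no list is given. Theorem \ref{th:id} assumes that $Z$ has finite support. When a model can be differenced, it does not determine which parameters the differenced equation identifies. Theorem \ref{th:four} settles that question for regression models only.

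\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abrevaya, J. (2000): ``Rank estimation of a generalized fixed-effects regression model,'' \emph{Journal of Econometrics}, 95, 1--23.

Arellano, M., and S. Bond (1991): ``Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations,'' \emph{Review of Economic Studies}, 58, 277--297.

Arellano, M., and S. Bonhomme (2016): ``Nonlinear panel data estimation via quantile regressions,'' \emph{Econometrics Journal}, 19, C61--C94.

Aristodemou, E. (2021): ``Semiparametric identification in panel data discrete response models,'' \emph{Journal of Econometrics}, 220, 253--271.

Bonhomme, S. (2012): ``Functional differencing,'' \emph{Econometrica}, 80, 1337--1385.

Bonhomme, S., K. Dano, and B. S. Graham (2025): ``Moment restrictions for nonlinear panel data models with feedback,'' arXiv:2506.12569.

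Botosaru, I., I. Loh, and C. Muris (2026): ``An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference,'' arXiv:2609.32076.

Brillinger, D. R. (1963): ``Necessary and sufficient conditions for a statistical problem to be invariant under a Lie group,'' \emph{Annals of Mathematical Statistics}, 34, 492--500.

Chamberlain, G. (1992): ``Efficiency bounds for semiparametric regression,'' \emph{Econometrica}, 60, 567--596.

Chamberlain, G. (2010): ``Binary response models for panel data: Identification and information,'' \emph{Econometrica}, 78, 159--168.

Chesher, A., and A. M. Rosen (2017): ``Generalized instrumental variable models,'' \emph{Econometrica}, 85, 959--989.

Chesher, A., A. M. Rosen, and Y. Zhang (2024): ``Robust analysis of short panels,'' arXiv:2401.06611.

Chesher, A., A. M. Rosen, and Y. Zhang (2026): ``The projection solution to the incidental parameter problem,'' arXiv:2607.10043.

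Davezies, L., X. D'Haultf\oe uille, and M. Mugnier (2023): ``Fixed-effects binary choice models with three or more periods,'' \emph{Quantitative Economics}, 14, 1105--1132.

Jakubczyk, B., and E. D. Sontag (1990): ``Controllability of nonlinear discrete-time systems: A Lie-algebraic approach,'' \emph{SIAM Journal on Control and Optimization}, 28, 1--33.

Khan, S., M. Ponomareva, and E. Tamer (2016): ``Identification of panel data models with endogenous censoring,'' \emph{Journal of Econometrics}, 194, 57--75.

Krener, A. J. (1974): ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM Journal on Control}, 12, 43--52.

Lie, S. (1880): ``Theorie der Transformationsgruppen I,'' \emph{Mathematische Annalen}, 16, 441--528.

Lie, S., and G. Scheffers (1893): \emph{Vorlesungen \"uber continuierliche Gruppen}. Leipzig: Teubner.

Martin, R., and C. Liu (2015): ``Conditional inferential models: Combining information for prior-free probabilistic inference,'' \emph{Journal of the Royal Statistical Society, Series B}, 77, 195--217.

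McCullagh, P. (1996): ``M\"obius transformation and Cauchy parameter estimation,'' \emph{Annals of Statistics}, 24, 787--808.

Nagano, T. (1966): ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{Journal of the Mathematical Society of Japan}, 18, 398--404.

Newey, W. K. (1990): ``Semiparametric efficiency bounds,'' \emph{Journal of Applied Econometrics}, 5, 99--135.

Olver, P. J. (1995): \emph{Equivalence, Invariants, and Symmetry}. Cambridge University Press.

Sussmann, H. J. (1973): ``Orbits of families of vector fields and integrability of distributions,'' \emph{Transactions of the American Mathematical Society}, 180, 171--188.

Wooldridge, J. M. (1997): ``Multiplicative panel data models without the strict exogeneity assumption,'' \emph{Econometric Theory}, 13, 667--678.

\endgroup

\appendix

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

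\emph{Formal vector fields.} Let $\W$ be the Lie algebra of formal power series in one variable, with bracket $ab'-a'b$. Let $\W_0=\{a:a(0)=0\}$. If $a(0)\neq0$ and $c\in\R$, then
\begin{equation}\label{eq:onto}
b\mapsto[a,b]-cb\quad\text{maps $\W$ onto $\W$,}
\end{equation}
as one sees by solving for the coefficients of $b$ recursively. This has two consequences.

First, $\W$ is simple. A nonzero ideal is closed under differentiation, so it contains some $a$ with $a(0)\neq0$. By (\ref{eq:onto}) it equals $\W$.

Second, $\W_0$ is the only subalgebra of codimension one. Suppose that such a subalgebra contained an $a$ with $a(0)\neq0$. Bracketing with $a$ would act on the one dimensional quotient as a scalar $c$. The map in (\ref{eq:onto}) would then take values in the subalgebra, which is impossible. It follows that every automorphism of $\W$ preserves $\W_0$.

\emph{Completion.} Taylor expansion at $u$ embeds $\Lie$ in $\W^T$. Let $\hat\Lie$ be its closure, meaning the set of elements that agree to each finite order with some member of $\Lie$. This is a Lie algebra, and its constant terms form the space $\Lie(u)$.

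For any set $P$ of periods, the projection of $\hat\Lie$ on $P$ is the closure of $\Lie_P$. One inclusion is clear. For the other, take an element of that closure. Let $\mc J_k$ be the set of order $k$ Taylor polynomials of members of $\Lie$ whose components in $P$ agree with it to order $k$. Each $\mc J_k$ is a nonempty finite dimensional affine space. The images of $\mc J_{k'}$ in $\mc J_k$ decrease with $k'$, and so stabilize. Truncation maps each stable image onto the preceding one. A compatible sequence of polynomials therefore exists, and it defines the required element of $\hat\Lie$.

Finite dimensional spaces are closed. So $\hat\Lie_P=\Lie_P$ if every $t\in P$ has $n_t<\infty$. By Lemma \ref{lem:one}, $\hat\Lie_t=\W$ if $n_t=\infty$. Thus $\hat\Lie_t$ is solvable when $n_t\leq2$ and simple when $n_t\geq3$.

\emph{Splitting.} Let $\mathfrak K_s$ be the ideal of elements of $\hat\Lie$ whose $s$th component is zero. Fix $t$ with $n_t\geq3$ and let $C(t)=\{s:\mathfrak K_s=\mathfrak K_t\}$.

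For $s\notin C(t)$ the $t$th projection of $\mathfrak K_s$ is an ideal of $\hat\Lie_t$. If it were zero, then $\mathfrak K_s\subsetneq\mathfrak K_t$, and $\hat\Lie_t$ would be a proper quotient of $\hat\Lie_s$. That is impossible whether $\hat\Lie_s$ is solvable or simple. So $\mathfrak K_s$ projects onto $\hat\Lie_t$.

If two ideals project onto $\hat\Lie_t$ then so does their intersection, because it contains their bracket and $[\hat\Lie_t,\hat\Lie_t]=\hat\Lie_t$. Hence $\bigcap_{s\notin C(t)}\mathfrak K_s$ projects onto $\hat\Lie_t$.

The $t$th component of an element of $\hat\Lie$ determines all its components in $C(t)$. Therefore, for any element of $\hat\Lie$, the element obtained by setting its components outside $C(t)$ to zero is again in $\hat\Lie$. Subtracting these pieces shows that $\hat\Lie$ is the direct sum of $\Lie_S$ and the distinct algebras $\hat\Lie_{C(t)}$.

It remains to identify the sets $C(t)$. Their members have isomorphic algebras, and so have equal values of $n_s$. If $n_t=3$, then $C(t)$ is the class of $t$, because $\hat\Lie_{\{s,t\}}=\Lie_{\{s,t\}}$ when $n_s=3$.

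Suppose that $n_t=\infty$ and that $s\neq t$ lies in $C(t)$. The map from $s$th to $t$th components is then an automorphism of $\W$, and it preserves $\W_0$. So for $A\in\Lie$, $a_s(u_s)=0$ exactly when $a_t(u_t)=0$. The two periods are then tied at $u$, contrary to hypothesis. Hence $C(t)=\{t\}$. Taking constant terms completes the proof.\ \rule{0.5em}{0.5em}

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Write $\mc A=p(\mc E)$ and $\mc Y=q(\mc E)$. Let $Q(u,v,x)=(g(u,v,x),x,v)$, and define $\tilde Q$ from $\tilde g$ in the same way. Both are diffeomorphisms onto open sets. By the inverse function theorem, as $\tilde g\to g$ the inverse $\tilde Q^{-1}$ is eventually defined on any given compact subset of the range of $Q$. It converges there to $Q^{-1}$, with its first derivatives.

Below, limits are taken as $\tilde g\to g$. A \emph{fixed} set does not depend on $\tilde g$. Signed measures are identified with their densities.

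Call the equivalence classes of Lemma \ref{lem:path} \emph{cells}. They partition $\mc A$ into open sets. For $\omega\in\mc E$ assign $q(\omega)$ to the cell of $p(\omega)$. This is well defined, because two points of $\mc E$ with the same image under $q$ form a move. It partitions $\mc Y$ into open sets as well. A compact subset of $\mc A$ or $\mc Y$ meets finitely many cells, and its points do not change cell under uniformly small displacements.

\emph{Step 1: matching near the boundaries.} By (\ref{eq:corner}), the open sets $q^{-1}(\mc Y)$ and $p^{-1}(\mc A)$ cover $\overline{\mc E}$. A partition of unity gives $\pi=\pi_1+\pi_2$, where the terms are continuous and nonnegative with compact supports in $q^{-1}(\mc Y)$ and $p^{-1}(\mc A)$ respectively. Put
\[
\tilde\pi_2=(\tilde Q^{-1}\circ Q)_*\pi_2,\qquad\pi^0=\pi_1+\tilde\pi_2 .
\]
Then $\pi^0\geq0$, $\pi^0\to\pi$ uniformly, and $\tilde q_*\tilde\pi_2=q_*\pi_2$. The remaining discrepancies are
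\[
a\equiv p_*\pi-p_*\pi^0=p_*\pi_2-p_*\tilde\pi_2,\qquad
b\equiv q_*\pi-\tilde q_*\pi^0=q_*\pi_1-\tilde q_*\pi_1 .
\]
They tend to zero uniformly, and they vanish outside fixed compact subsets of $\mc A$ and $\mc Y$ respectively. Each is the difference between a measure and a small displacement of it. So each gives zero mass to every cell.

\emph{Step 2: removing $b$.} Cover the fixed compact set carrying $b$ by finitely many open sets $\mc Y_i$. Choose them, together with balls $\mc V_i$ of values of $v$, so that the closure of $\mc Y_i\times\mc V_i$ is a compact subset of $Q(\mc E)$. Write $b=\sum_ib_i$, where the $b_i$ are restrictions of $b$ to disjoint subsets of the $\mc Y_i$. Put
\[
s_1=\sum_i(\tilde Q^{-1})_*\bigl(b_i\otimes\mathrm{Unif}(\mc V_i)\bigr).
\]
Then $\tilde q_*s_1=b$. Also $s_1\to0$ uniformly, and $s_1$ vanishes outside a fixed compact subset of $\mc E$. The measure $p_*s_1$ gives each cell the same mass as $b$ does, which is zero. So $a'\equiv a-p_*s_1$ tends to zero uniformly, vanishes outside a fixed compact $\mc K\subseteq\mc A$, and gives zero mass to every cell.

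\emph{Step 3: removing $a'$.} This step constructs $s_2$ with
\begin{equation}\label{eq:s2}
p_*s_2=a',\qquad\tilde q_*s_2=0,
\end{equation}
such that $s_2\to0$ uniformly and $s_2$ vanishes outside a fixed compact subset of $\mc E$. The finitely many cells that meet $\mc K$ can be treated separately. So suppose that $\mc K$ lies in one cell, and fix $u^*$ in that cell.

For $u_0\in\mc K$, Lemma \ref{lem:path} gives a regular path in $\mc E$ from $u_0$ to $u^*$. Let $c_0$ be the vector of all its controls. For $(u,c)$ near $(u_0,c_0)$ let $F(u,c)$ be the end point of the path from $u$ with controls $c$. Let $\tilde F(u,c)$ be the end point when moves are computed with $\tilde g$. Then $\tilde F\to F$ with first derivatives.

Split $c=(c^1,c^2)$ so that $\partial F/\partial c^1$ is a nonsingular $T\times T$ matrix at $(u_0,c_0)$. Apply the inverse function theorem to
\[
(u,c)\mapsto(u,\tilde F(u,c),c^2).
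\]
There are fixed balls $\mc B$, $\mc B^*$ and $\mc C$, around $u_0$, $u^*$ and $c_0^2$, such that for all $\tilde g$ near $g$ this map has an inverse on $\mc B\times\mc B^*\times\mc C$. The Jacobians of the map and its inverse are uniformly bounded. All points of the corresponding paths lie in a fixed compact subset of $\mc E$.

Cover $\mc K$ by finitely many such balls $\mc B_i$, and take for $\mc B^*$ the smallest of the associated balls around $u^*$. Write $a'=\sum_ia_i$, where the $a_i$ are restrictions of $a'$ to disjoint subsets of the $\mc B_i$. Let $\mu_i$ be the image of
\[
a_i\otimes\mathrm{Unif}(\mc B^*)\otimes\mathrm{Unif}(\mc C_i)
\]
under the $i$th inverse map. It is a signed measure on pairs $(u,c)$, that is, on paths. Its density is bounded by a constant times $\sup|a'|$. Under it the starting point has distribution $a_i$, and the end point has distribution $(\int a_i)\,\mathrm{Unif}(\mc B^*)$.

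Let $\omega_k$ and $\omega'_k$ be the two points of the $k$th move, regarded as functions of $(u,c)$. Put
\[
s_2=\sum_i\sum_k\bigl((\omega_k)_*\mu_i-(\omega_k')_*\mu_i\bigr).
\]
Since $\tilde q(\omega_k)=\tilde q(\omega'_k)$, the second equation in (\ref{eq:s2}) holds. Since $p(\omega_k')=p(\omega_{k+1})$, the sum for $p_*s_2$ telescopes to
\[
\sum_i\Bigl(a_i-\Bigl(\int a_i\Bigr)\mathrm{Unif}(\mc B^*)\Bigr)=a',
\]
where the equality uses $\int a'=0$.

For fixed $c$, each intermediate value of $u$ is an injective function of the starting point, with Jacobian determinant bounded away from zero. Its joint distribution with $c$ therefore has support in a fixed bounded set and density at most a constant times $\sup|a'|$. Each $\omega_k$ and $\omega_k'$ is a subvector of such a pair. So $s_2\to0$ uniformly.

\emph{Step 4: positivity.} Put $\tilde\pi=\pi^0+s_1+s_2$. By construction $p_*\tilde\pi=p_*\pi$ and $\tilde q_*\tilde\pi=q_*\pi$. On the fixed compact subset of $\mc E$ that carries $s_1+s_2$, the density $\pi$ is bounded away from zero. So $\tilde\pi>0$ there for $\tilde g$ near $g$. Elsewhere $\tilde\pi=\pi^0\geq0$. Finally, $\tilde\pi\to\pi$ uniformly with supports in a fixed compact set, and hence in total variation.\ \rule{0.5em}{0.5em}

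\end{document}
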